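# THE TOTAL MASS OF A SEQUENTIAL NONPARAMETRIC DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

**1. Introduction:** This paper asks whether a sequential estimate of a probability density is itself, in the limit, a probability density. Let $X_1,X_2,\ldots$ be i.i.d. with a compactly supported density $f$, and let

$$\hat f_n(x)=\frac1n\sum_{j=1}^n K_{h_n}(x-X_j),\qquad K_h(t)=h^{-1}K(t/h), \tag{1.1}$$

be the estimator of Rosenblatt (1956) and Parzen (1962). Throughout, $h_n=n^{-\alpha}$ with $0<\alpha<1$. The kernel is either of exponential type,

$$K(u)=c_p\,e^{-|u|^p},\qquad p\ge1, \tag{1.2}$$

or the Cauchy kernel $K(u)=1/\{\pi(1+u^2)\}$. A change of scale accommodates a constant factor in $h_n$, and also the standard normal kernel.

Davies and Wegman (1973, 1975) stop sampling when two successive estimates agree. With one observation per step, as they recommend, their rule is

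$$V_n(x)=\hat f_n(x)-\hat f_{n-1}(x),\qquad N(x)=\min\{n\ge2:\ |V_n(x)|<\varepsilon\}. \tag{1.3}$$

They give conditions under which $\tilde f_\varepsilon(x)=\hat f_{N(x)}(x)$ converges to $f(x)$ as $\varepsilon\to0$. Since $N$ depends on $x$, the curve $\tilde f_\varepsilon$ need not integrate to one, and Scheffé's theorem does not apply. We study its total mass and its error

$$J(\varepsilon)=\int|\tilde f_\varepsilon(x)-f(x)|\,dx .$$

Later work on sequential density estimation treats a single point, as in Carroll (1976) and Isogai (1992), or uses one sample size for the whole curve, as in Martinsek (1992). The estimator (1.1) is $L_1$ consistent for every density (Devroye, 1983), and so are suitable variable kernel estimates whose bandwidths do not depend on $x$ (Devroye, 1985). Bandwidths depending on $x$ can spoil the total mass (Terrell and Scott, 1992). Mildenberger (2011) shows that a global bandwidth selector, the discrepancy principle, can fail at a sharp peak. We know of no earlier study of $J(\varepsilon)$.

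A routine maximal function argument, recalled in section 2, disposes of the case $\int f\log^+f<\infty$. Beyond that case the answer depends on how the rule (1.3) actually stops, and we determine it exactly for unimodal $f$. Put the mode at $0$, and for $t>0$ let

$$F(t)=f(t)+f(-t),\qquad m(t)=P[|X_1|\le t],\qquad G(t)=\frac{m(t)}{tF(t)} .$$

For the kernel (1.2) and $0<\mu\le1$, define $u_\mu>0$ and $\Psi(\mu)$ by

$$\mu(1-\alpha+\alpha p\,u_\mu^p)=1,\qquad \Psi(\mu)=\mu\,u_\mu K(u_\mu). \tag{1.4}$$

We prove that, for this kernel and every compactly supported unimodal density,

$$\limsup_{\varepsilon\to0}EJ(\varepsilon)=\frac{2\alpha}{2-\alpha}\ \limsup_{t\to0}\ \Psi(m(t))\log G(t). \tag{1.5}$$

The right side can be infinite, and the total mass of $\tilde f_\varepsilon$ can tend to infinity in probability. With the Cauchy kernel, by contrast, $EJ(\varepsilon)\to0$ for every compactly supported unimodal density, though not for every compactly supported density. Thus none of the normal, double exponential and Cauchy kernels named by Davies and Wegman gives a universally $L_1$ consistent estimate.

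The mechanism behind (1.5) is a cancellation. Suppose a narrow peak at $0$ carries mass $\mu$. A new observation in the peak raises the estimate at $x$, while the change in bandwidth and normalization lowers it. The two effects cancel when $|x|=u_\mu h_n$. The rule then stops and records the value $\Psi(\mu)/|x|$, whose integral supplies the logarithm.

Section 2 describes $V_n(x)$. Section 3 locates the stopping variable near a mode and settles the unimodal Cauchy case. Section 4 proves (1.5), section 5 gives the Cauchy counterexample, and section 6 contains some remarks.

**2. Structure of $V_n(x)$:** Put

$$k=\frac K{K(0)},\qquad \beta=\frac{1-\alpha}\alpha,\qquad \delta_n=\frac{\varepsilon nh_n}{K(0)},\qquad a=\Big(\frac{\varepsilon}{K(0)}\Big)^{1/(1+2\beta)} .$$

Then $nh_n=h_n^{-\beta}$ and $n\delta_n=(a/h_n)^{1+2\beta}$. When a pair $(n,x)$ is under discussion we write $h=h_n$ and $u=|x|/h$. Positive constants $c,C$ may change from line to line but never depend on $n$, $x$ or $\varepsilon$. The sign $\asymp$ denotes equality up to such constants. For $w\ge0$ let

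$$H(w)=(1-\alpha)k(w)-\alpha wk'(w),\qquad H_n(w)=(1-\tfrac1n)^{\alpha-1}k\big(w(1-\tfrac1n)^\alpha\big)-k(w).$$

For (1.2), $H(w)=(1-\alpha+\alpha pw^p)k(w)$. For the Cauchy kernel, $H\asymp k$.

**Lemma 2.1:** Let

$$\ell_n(x)=\sum_{j<n}H_n(|x-X_j|/h_n),\qquad g_n(x,z)=\ell_n(x)-k(|x-z|/h_n).$$

Then $|V_n(x)|<\varepsilon$ if and only if $|g_n(x,X_n)|<\delta_n$. Uniformly on $(0,\infty)$,

$$nH_n=H+O(1/n),\qquad nH_n'=H'+O(1/n). \tag{2.1}$$

Moreover,

$$|g_n|\le C,\qquad h_n|\partial g_n/\partial x|\le C,\qquad |g_{n+1}-g_n|\le C/n. \tag{2.2}$$

**Proof:** Substitution in (1.3) gives $nh_nV_n(x)=-K(0)g_n(x,X_n)$. For (2.1), apply Taylor's formula at $s=0$ to $(1-s)^{\alpha-1}k(w(1-s)^\alpha)$ and to its derivative in $w$. The remainders are uniform because $w^jk^{(j)}(w)$ and $w^jk^{(j+1)}(w)$ are bounded for $j\le2$. The first two bounds in (2.2) follow.

In passing from $n$ to $n+1$, each argument $w$ is multiplied by $1+O(1/n)$. Since $wH'(w)$ is bounded, each old summand of $\ell_n$ changes by $O(n^{-2})$. The new summand and the change in the $k$ term are $O(1/n)$. □

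In particular, $N(x)$ is finite, since $\delta_n\to\infty$. Define

$$\pi_n(x)=P\big[|V_n(x)|<\varepsilon\mid X_1,\ldots,X_{n-1}\big]=\int1\{|g_n(x,z)|<\delta_n\}f(z)\,dz .$$

We shall use three facts about these probabilities. First, $(1-\pi)e^\pi\le1$, so successive products of the variables $1\{|V_n(x)|\ge\varepsilon\}e^{\pi_n(x)}$ form a supermartingale. Hence, for a finite set $I$ of indices,

$$P\Big[N(x)>\max I,\ \sum_{n\in I}\pi_n(x)\ge t\Big]\le e^{-t}. \tag{2.3}$$

Second, $k$ is continuous and strictly decreasing on $[0,\infty)$. Within a bounded interval, therefore, the measure of $\{v:|k(v)-\ell|<\delta\}$ tends to zero with $\delta$, uniformly in $\ell$. Thus for fixed $n$,

$$P[N(x)\le n]\to0\quad\text{as }\varepsilon\to0,\text{ uniformly for }x\text{ in bounded sets.} \tag{2.4}$$

Third, $|k'|\ge ck^{3/2}$ on $[1,\infty)$. So if $2\delta\le\ell\le k(1)/2$, then

$$\{v\ge0:|k(v)-\ell|<\delta\}\text{ is an interval of length at most }C\delta\ell^{-3/2}. \tag{2.5}$$

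For the Cauchy kernel its length is $\asymp\delta\ell^{-3/2}$ and its points are $\asymp\ell^{-1/2}$.

We next replace $\ell_n$ by the nonrandom function

$$L_n(x)=\int H(|x-y|/h_n)f(y)\,dy .$$

Since $H$ is bounded and vanishes at infinity, $\sup_xL_n(x)\to0$. Let $\gamma=(1-\alpha)/4$, and call the pair $(n,x)$ *regular* if

$$|\ell_n(x)-L_n(x)|+h|\ell_n'(x)-L_n'(x)|\le n^{-\gamma}(L_n(x)+h).$$

This event depends only on $X_1,\ldots,X_{n-1}$.

**Lemma 2.2:** The pair $(n,x)$ is irregular with probability at most $C\exp(-n^\gamma)$.

**Proof:** By (2.1), $\ell_n(x)$ and $h\ell_n'(x)$ are sums of independent terms bounded by $C/n$. Their means differ from $L_n(x)$ and $hL_n'(x)$ by $O(1/n)=o(n^{-\gamma}h)$. Their variances are at most $C(L_n(x)+h)/n$, because $H^2+H'^2\le CH$. Bernstein's inequality gives the bound $C\exp(-cn^{1-2\gamma}h)=C\exp(-cn^{2\gamma})$. □

Write $\bar f_n=K_{h_n}*f$.

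**Lemma 2.3:** $E\int|\tilde f_\varepsilon(x)-\bar f_{N(x)}(x)|\,dx\to0$ as $\varepsilon\to0$.

**Proof:** Let $f^*$ be the Hardy–Littlewood maximal function. Then $\bar f_n\le f^*$, and $\{f^*>t\}$ has measure at most $C/t$ (Stein, 1970, chapters I and III). Hence $(1+f^*)^{1/2}$ is locally integrable.

Choose $q$ with $q(1-\alpha)>2$. For independent centered variables $Y_j$, the inequality of Rosenthal (1970) states that $E|\sum Y_j|^q\le C\{(\sum EY_j^2)^{q/2}+\sum E|Y_j|^q\}$. It gives

$$E|\hat f_n(x)-\bar f_n(x)|^q\le C(1+f^*(x))^{q/2}(nh_n)^{-q/2}.$$

Summing over $n$ and taking $q$th roots, we obtain

$$E\sup_{n\ge n_0}|\hat f_n(x)-\bar f_n(x)|\le Cn_0^{-c}(1+f^*(x))^{1/2}.$$

For $n<n_0$ the differences are bounded, and (2.4) applies. This proves the assertion on bounded intervals. Outside a large interval, $\hat f_n(x)+\bar f_n(x)\le Ch_n/x^2$, and (2.4) with dominated convergence finishes the proof. □

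If $\int f\log^+f<\infty$, then $f^*$ itself is locally integrable, and dominated convergence gives $EJ(\varepsilon)\to0$. This is the routine argument mentioned in section 1. It uses nothing about the rule except (2.4).

**3. The Stopping Variable near a Mode:** In this section and the next, $f$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Then $F$ is nonincreasing, $m$ is concave and $G\ge1$, with $G=\infty$ where $F=0$. We take $\varepsilon$ small, and $o(1)$ refers to $\varepsilon\to0$.

The function $t^{1+2\beta}G(t)=t^{2\beta}m(t)/F(t)$ increases strictly from $0$ wherever it is finite. Define

$$r=\sup\{t:\ t^{1+2\beta}G(t)\le a^{1+2\beta}\},\qquad\mu=m(r),\qquad F_0=\mu r^{2\beta}/a^{1+2\beta}. \tag{3.1}$$

Then $0<r\le a$ and $\mu\to0$. Letting $t$ approach $r$ from either side shows that

$$F\ge F_0\text{ on }(0,r),\qquad F\le F_0\text{ on }(r,\infty). \tag{3.2}$$

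In particular $F_0\ge c$, and the definitions give

$$n\delta_nhF_0=\mu(r/h)^{2\beta},\qquad\delta_n\le C\mu r^\beta(r/h)^\beta. \tag{3.3}$$

We isolate the part of $\bar f_n(x)$ that comes from near the mode:

$$D_n(x)=\int_{|y|<|x|/2}K_h(x-y)f(y)\,dy,\qquad Z=\int D_{N(x)}(x)\,dx .$$

Note that $\int D_n\le1$, that $D_n\le CL_n/h$, and that $D_n(x)\le m(|x|)K_h(x/2)$.

**Lemma 3.1:** Both $E|J(\varepsilon)-Z|$ and $E|\int\tilde f_\varepsilon-1-Z|$ tend to zero. Also, for $t>0$ and $U\ge0$,

$$\int_{|x|\ge Ut/2}\ \sup_{t/2<h_n\le t}D_n(x)\,dx\le C\,m(t)^{1/2}k(U)^c. \tag{3.4}$$

**Proof:** The function $\bar f_n-D_n$ tends to $f$ almost everywhere and lies between $0$ and the integrable function $F(|x|/2)$. By (2.4), dominated convergence and Lemma 2.3,

$$E\int|\tilde f_\varepsilon(x)-f(x)-D_{N(x)}(x)|\,dx\to0.$$

This gives the first two assertions.

By concavity and $m\le1$, we have $m(wt)\le\{(1+w)m(t)\}^{1/2}$. Also $K_{h_n}\le2K_t$ for the indices in (3.4). The left side of (3.4) is therefore at most

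$$Cm(t)^{1/2}\int_{U/2}^\infty(1+w)^{1/2}k(w/2)\,dw,$$

and this integral is at most $Ck(U)^c$ for both types of kernel. □

By (2.4), we may let $n_0=n_0(\varepsilon)$ tend to infinity so slowly that $h_{n_0}>a$ and

$$\sup_{|x|\le1}P[N(x)<n_0]\to0,\qquad\sum_{n<n_0}\int D_n(x)P[N(x)=n]\,dx\to0. \tag{3.5}$$

Fix $A\ge1$ such that $k(w+1)\ge ck(w)^A$ for $w\ge0$. Put $\omega=\min(\beta,1)/16$ and $\theta=\omega/(4A)$. For $h\ge r$, define

$$\sigma=\sigma_n=\begin{cases}\max(h,\,a/h),&h>a,\\ \max(h,\,r/h),&r\le h\le a.\end{cases}$$

Define $U_n\ge1$ by $k(U_n)=\min\{k(1),\sigma^\theta\}$. Then $\max(h,r/h)\le\sigma\le1$ and $U_n\le C\sigma^{-\theta/2}$. Let

$$\mathcal R=\{(n,x):\ n\ge n_0,\ h\ge r,\ u\le U_n\}.$$

On $\mathcal R$, concavity gives $m(h)\ge c\max(\mu,h)$, and so

$$L_n(x)\ge(1-\alpha)k(u+1)m(h)\ge c\,\sigma^{A\theta}\max(\mu,h). \tag{3.6}$$

By (3.3), $\delta_n/L_n\le Cr^\beta\sigma^{\beta-A\theta}$. Also $n^{-\gamma}(1+h/L_n)\le Ch^{\beta/4}\sigma^{-A\theta}$. Therefore, uniformly over regular pairs in $\mathcal R$,

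$$\delta_n+|\ell_n-L_n|+h|\ell_n'-L_n'|\le o(1)\,\sigma^\omega L_n. \tag{3.7}$$

Call a stop at time $n$ *inner* if $|X_n|\le r$, and *outer* otherwise. The *contribution* of a family of events $B_{n,x}$ is

$$\sum_n\int D_n(x)\,P[N(x)=n,\ B_{n,x}]\,dx .$$

**Lemma 3.2:** Up to $o(1)$, $EZ$ equals the contribution of inner stops at regular pairs in $\mathcal R$.

**Proof:** Times $n<n_0$ contribute $o(1)$ by (3.5). Irregular pairs with $n\ge n_0$ contribute at most $C\sum_{n\ge n_0}\exp(-n^\gamma)=o(1)$. Three classes of stops remain.

(A) *Stops with $n\ge n_0$, $h\ge r$ and $u>U_n$.* Divide the bandwidths into blocks $(t/2,t]$, with $t=2^ja$ when $h>a$ and $t=2^jr$ when $h\le a$. In such a block, $t\le2h_{n_0}$ and $\sigma\le2^{1-j}+t$. By (3.4), the contribution is at most

$$Cm(2h_{n_0})^{1/2}\sum(2^{-cj}+t^c)=o(1).$$

(B) *Outer stops at regular pairs in $\mathcal R$.* By (2.5), (3.2) and (3.7), the conditional probability of such a stop is at most

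$$CF_0\,h\,\delta_nL_n(x)^{-3/2}. \tag{3.8}$$

Multiply by $D_n\le CL_n/h$ and integrate over $|x|\le U_nh$. By (3.6) and (3.3), time $n$ contributes at most

$$C\mu^{1/2}n^{-1}(r/h)^{2\beta}\sigma^{-A\theta}\le C\mu^{1/2}n^{-1}(r/h)^\beta .$$

The sum over $h_n\ge r$ is $O(\mu^{1/2})$.

(C) *Stops with $h<r$.* Consider the block $(t/2,t]$ with $t=2^{-j}r$, $j\ge0$, and put $t'=2^{-j/2}r$. By (3.4), the points $|x|>t'$ contribute at most $C\mu^{1/2}k(2^{j/2})^c$. The other points contribute at most $C\mu^{1/2}P_j$, where

$$P_j=\sup_{|x|\le t'}P[h_{N(x)}\le t'].$$

To bound $P_j$, let $j\ge j_0=C_0\log(1/\mu)$ with $C_0$ a large constant. Take a regular pair with $|x|\le t'<h\le2t'$. Since $L_n(x)\ge cm(h)\ge ch$, regularity and concavity give

$$c\mu h/r\le\ell_n(x)<k(1)/2 .$$

Let $\delta'=\min\{\delta_n,k(1)/2\}$. The $v\ge0$ with $0<k(v)-\ell_n(x)<\delta'$ form an interval of length at least $c\delta'$. They satisfy $v>1$ and, by the choice of $j_0$,

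$$|x|+hv\le C(rh/\mu)^{1/2}<r.$$

For these $v$, unimodality and (3.2) give $f(x+hv)+f(x-hv)\ge F_0$. Using (3.3) and $F_0\ge c$, we find

$$n\pi_n(x)\ge c\,nhF_0\delta'\ge c\min\{\mu(r/h)^{2\beta},h^{-\beta}\}\ge c\mu(r/h)^\beta.$$

Sum over $t'<h_n\le2t'$, and apply (2.3) and Lemma 2.2. This yields

$$P_j\le\exp(-c\mu2^{j\beta/2})+Ct'\qquad(j\ge j_0).$$

Hence $\sum_jP_j\le C\log(1/\mu)$, and class (C) contributes $O(\mu^{1/2}\log(1/\mu))=o(1)$. □

**Theorem 3.3:** If $K$ is the Cauchy kernel and $f$ is unimodal with compact support, then $EJ(\varepsilon)\to0$.

**Proof:** Pairs with $D_n(x)\le F(|x|/2)$ contribute $o(1)$ by dominated convergence, since $D_{N(x)}(x)\to0$ in probability for $x\ne0$. For the other pairs, $H\asymp k$ gives

$$L_n(x)\le Ch\bar f_n(x)\le ChD_n(x)\le Cm(|x|)k(u+1).$$

On $\mathcal R$ we have $|x|\le Ch^{1/2}=o(1)$. Thus at a regular pair, $\ell_n(x)+\delta_n=o(1)k(u+1)$. An observation with $|X_n|\le r$ has $k(|x-X_n|/h)\ge k(u+1)$, so it cannot cause a stop. Lemmas 3.1 and 3.2 complete the proof. □

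**4. Kernels of Exponential Type:** Now let $K$ be given by (1.2). Inner stops become possible, and we shall show that their contribution is essentially

$$T(\varepsilon)=2\Psi(\mu)\log(a/r).$$

From (1.4),

$$\Psi(\mu)\asymp\mu^{1-1/p}\exp\{-1/(\alpha p\mu)\}. \tag{4.1}$$

The first lemma will show that one inner observation can stop only a small set of points $x$.

**Lemma 4.1:** There is $u_0=u_0(\alpha,p)$ such that, for $x\ge u_0h$,

$$hL_n'(x)+pu^{p-1}L_n(x)\ge\frac{L_n(x)}{2u}.$$

**Proof:** Rescale so that $h=1$ and $x=u$. Put $b=pu^{p-1}-1/(2u)$ and

$$\tau(y)=\operatorname{sgn}(u-y)H'(|u-y|)+bH(|u-y|).$$

We must show that $\int\tau f\ge0$ for large $u$. We have

$$\frac{H'(w)}{H(w)}=\zeta(w)-pw^{p-1},\qquad\zeta(w)=\frac{\alpha p^2w^{p-1}}{1-\alpha+\alpha pw^p}.$$

Here $\zeta(w)\sim p/w$, and $\zeta$ is eventually decreasing.

For $0<w\le u$,

$$\frac{\tau(u-w)}{H(w)}=\zeta(w)+p(u^{p-1}-w^{p-1})-\frac1{2u}\ge0 .$$

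Indeed, the first term exceeds $1/(2u)$ if $w\ge u/2$ or $p=1$, and the second does so otherwise. Also $\tau(u-w)+\tau(u+w)=2bH(w)\ge0$ and $f(u-w)\ge f(u+w)$. Pairing these two points gives $\int_0^{2u}\tau f\ge0$. For $y>2u$ we have $H'(y-u)<0$, so $\tau(y)\ge0$.

It remains to treat $y<0$. Integration by parts gives $\int_u^\infty H=\alpha uk(u)+\int_u^\infty k$, and $\int_u^\infty k\sim k(u)/(pu^{p-1})$. Therefore, as $u\to\infty$,

$$\int_0^\infty\tau(-t)\,dt=b\int_u^\infty H-H(u)\sim\frac\alpha2k(u)>0 .$$

The ratio $\tau(-t)/H(u+t)$ decreases in $t$, so every partial integral $\int_0^t\tau(-s)\,ds$ is nonnegative. The nonincreasing function $f(-t)$ is a mixture of indicators of intervals starting at $0$. Hence $\int_{-\infty}^0\tau f\ge0$. □

We also need a sharper description of $\mathcal R$ when $h\le a$. If $(n,x)\in\mathcal R$ and $u\ge2$, the definition of $U_n$ gives

$$r/h\le\sigma\le\exp(-u^p/\theta). \tag{4.2}$$

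If in addition $h\le a$, then uniformly in $|z|\le r$,

$$\frac{k(|x-z|/h)}{k(u)},\qquad\frac{L_n(x)}{\mu H(u)},\qquad\frac{hD_n(x)}{\mu K(u)}\qquad\text{are all }1+O(\sigma^\omega). \tag{4.3}$$

To see this, note that the logarithmic derivatives of $k$ and $H$ are $O(u^{p-1})$ on $[u-1,u+1]$, and that $u^{p-1}r/h=O(\sigma^\omega)$. This accounts for the mass in $[-r,r]$. By (3.2), the remaining mass adds at most $ChF_0$ to $L_n$ or to $hD_n$, and

$$hF_0\le\mu(r/h)^{2\beta}\le\mu k(u)\sigma^{2\beta-\theta}.$$

**Lemma 4.2:** $EZ\le(1+o(1))T(\varepsilon)+o(1)$.

**Proof:** By Lemma 3.2, we need consider only inner stops at regular pairs in $\mathcal R$. Such a stop requires $k(u+1)\le2L_n(x)=o(1)$. Thus $u\to\infty$ and $\sigma\to0$, uniformly over these stops.

(A) *Stops with $h>a$.* By reflection it suffices to treat $x\in I=[u_0h,U_nh]$, where $u_0$ is a large constant. Condition on $X_n=z$ with $|z|\le r$. Write $g(x)=g_n(x,z)$ and $v=(x-z)/h$. Then

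$$hg'=h\ell_n'+pv^{p-1}(\ell_n-g).$$

Where $(n,x)$ is regular and $|g(x)|<\delta_n$, Lemma 4.1 with (3.7) and (4.2) gives

$$hg'\ge\Big(\frac1{2u}-Cu^{p-1}\sigma^\omega\Big)L_n\ge\frac{L_n}{4u}.$$

At these points, therefore, $D_n\le CU_ng'$.

Now $\int_I1\{|g|<\delta_n\}g'\le2\delta_n$, because this integral is the increment of $g$ truncated at $\pm\delta_n$. At irregular points we use $|g'|\le C/h$ and Lemma 2.2. It follows that time $n$ contributes at most

$$C\mu\{U_n\delta_n+U_n^2\exp(-n^\gamma)\},$$

where the factor $\mu$ is $P[|X_n|\le r]$. Here $U_n\delta_n\le Cn^{-1}a/h$ and $U_n^2\le Cn$. The sum over $h_n>a$ is $O(\mu)$.

(B) *Stops with $h\le a$.* By (3.7) and (4.3), the stopping condition implies

$$\mu(1-\alpha+\alpha pu^p)=1+O(\sigma^\omega).$$

Thus $u^p\ge c/\mu$, and (4.2) gives $\sigma^\omega\le e^{-c/\mu}$. Comparison with (1.4) now shows that $u^p=u_\mu^p+o(1)$. By (4.3),

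$$D_n(x)=(1+o(1))\frac{\Psi(\mu)}{|x|},\qquad \frac{u_\mu r}2\le|x|\le2u_\mu a .$$

Each $x$ stops only once, so the contribution is at most $(2+o(1))\Psi(\mu)\log(4a/r)$. □

**Lemma 4.3:** $E\,(T(\varepsilon)-Z)^+=o(1+T(\varepsilon))$.

**Proof:** Let $Q=e^{B/\mu}$, with $B$ a large constant. We shall show that, uniformly for $Qr\le|x|\le a/Q$, with probability tending to one,

$$D_{N(x)}(x)\ge(1-o(1))\Psi(\mu)/|x|. \tag{4.4}$$

Since $\Psi(\mu)\log Q\to0$ by (4.1), integration of (4.4) proves the lemma. If this range of $x$ is empty, then $T(\varepsilon)\le4\Psi(\mu)\log Q$ and there is nothing to prove.

(A) *The rule rarely stops while $h>|x|$.* Times $n<n_0$ and irregular pairs have total probability $o(1)$. The other pairs lie in $\mathcal R$ and have $u<1$, which excludes inner stops as in Lemma 4.2. They also have $L_n(x)\ge c\mu$. By (3.8) and (3.3), outer stops have total probability at most

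$$C\mu^{-1/2}\sum_{h_n>|x|}n^{-1}(r/h_n)^{2\beta}\le C\mu^{-1/2}Q^{-2\beta}=o(1).$$

(B) *The rule rarely runs much beyond $u=u_\mu$.* For $1\le u\le2u_\mu$ we have $r\le h\le a$ and $\sigma\le2u_\mu/Q$. If $B$ is large, these pairs lie in $\mathcal R$, and both $\sigma^\omega$ and $1/n$ are $o(\mu^2)$.

Define $u_\pm$ by

$$\mu(1-\alpha+\alpha pu_\pm^p)=1\pm\mu^2,$$

and let $n_\pm$ be the first $n$ with $|x|/h_n\ge u_\pm$. With probability $1-o(1)$, both pairs $(n_\pm,x)$ are regular. In that case (3.7) and (4.3) give, at $n=n_\pm$ and for all $|z|\le r$,

$$g_n(x,z)=(\pm1+o(1))\mu^2k(u),\qquad\delta_n=o(\mu^2)k(u).$$

Since $\delta_n$ increases, $g_n(x,z)$ passes from below $-\delta_{n_-}$ to above $\delta_{n_-}$. By (2.2) its steps are at most $C/n_-$. Also $n_-\delta_{n_-}\ge Q$. Hence, for each $|z|\le r$, at least $cQ$ indices $n\in[n_-,n_+]$ satisfy $|g_n(x,z)|<\delta_n$. Integrating against $f(z)$ gives

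$$\sum_{n_-\le n\le n_+}\pi_n(x)\ge c\mu Q\to\infty .$$

By (2.3), $P[N(x)>n_+]\to0$.

With probability $1-o(1)$, the rule therefore stops with $1\le u^p\le u_\mu^p+o(1)$. At such a stop,

$$D_n(x)\ge\mu K_h(|x|+r)=(1+o(1))\,\mu uK(u)/|x|.$$

Since $uK(u)$ decreases on $[1,\infty)$, this proves (4.4). □

**Theorem 4.4:** Let $K$ be given by (1.2), and let $f$ be compactly supported and unimodal with mode $0$. With $r$ and $\mu$ as in (3.1), let $T(\varepsilon)=2\Psi(\mu)\log(a/r)$. Then

$$E|J(\varepsilon)-T(\varepsilon)|+E\Big|\int\tilde f_\varepsilon-1-T(\varepsilon)\Big|=o(1+T(\varepsilon)), \tag{4.5}$$

and (1.5) holds. The following are equivalent:

i. $EJ(\varepsilon)\to0$;

ii. $\int\tilde f_\varepsilon\to1$ in probability;

iii. $m(t)^{1-1/p}\exp\Big\{-\dfrac1{\alpha p\,m(t)}\Big\}\log G(t)\to0$ as $t\to0$.

**Proof:** We have $E|Z-T|=EZ-T+2E(T-Z)^+$. Thus (4.5) follows from Lemmas 3.1, 4.2 and 4.3.

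For $t>r$, (3.1) gives $(1+2\beta)\log(a/t)<\log G(t)$. Letting $t$ decrease to $r$, we obtain

$$\limsup_{\varepsilon\to0}T(\varepsilon)\le\frac2{1+2\beta}\limsup_{t\to0}\Psi(m(t))\log G(t).$$

Conversely, given a small $t$, choose $\varepsilon$ so that $a^{1+2\beta}=t^{1+2\beta}G(t)$. Then $r=t$ and $T(\varepsilon)=2\Psi(m(t))\log G(t)/(1+2\beta)$, and $\varepsilon\to0$ with $t$. So equality holds above.

Since $2/(1+2\beta)=2\alpha/(2-\alpha)$, this proves (1.5). By (4.5) and (4.1), each of i, ii and iii is equivalent to $T(\varepsilon)\to0$. □

**Corollary 4.5:** Under the hypotheses of Theorem 4.4, let

$$\rho=\limsup_{t\to0}\ m(t)\log\log(1/t).$$

If $\rho<1/(\alpha p)$, then $EJ(\varepsilon)\to0$. Every finite value $\rho>1/(\alpha p)$ is attained by a symmetric, compactly supported unimodal density for which $\limsup E\int\tilde f_\varepsilon=\infty$.

**Proof:** Near $0$ we have $G(t)\le C/t$. If $\rho<\rho'<1/(\alpha p)$, then $\log G(t)\le C\exp\{\rho'/m(t)\}$ for small $t$, and iii holds.

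For the second statement, define $t_j$ by $\log\log(1/t_j)=\rho2^{j-1}$. Let $f$ be the mixture of the uniform densities on $[-t_j,t_j]$ with weights $2^{-j}$, $j\ge1$. On $[t_j,t_{j-1}/j]$ we have $m(t)\sim2^{1-j}$. On $[t_{j-1}/j,t_{j-1}]$ we have $m(t)\le m(t_{j-1})$ and $\log\log(1/t)\sim\rho2^{j-2}$. So the upper limit is indeed $\rho$.

Just to the right of $t_j$, we have $m(t)\ge2^{1-j}$ and $F(t)\le1/t_{j-1}$. There the expression in iii is at least

$$c\,2^{-j}\exp\{(\rho-1/(\alpha p))2^{j-1}\}\to\infty .$$

Theorem 4.4 now gives the conclusion. □

For $\alpha=1/5$, the critical value of $\rho$ is $5/2$ for the normal kernel and $5$ for the double exponential kernel.

Failure need not be confined to a subsequence of tolerances. Take a compactly supported unimodal density with $m(t)=d/\log\log\log(1/t)$ near $0$, where $d>0$. Then $F$ is continuous for small $t>0$, so $(1+2\beta)\log(a/r)=\log G(r)$. Moreover,

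$$\log G(t)\sim\log\log(1/t)=e^{d/m(t)}.$$

If $d>1/(\alpha p)$, then (4.5) shows that $\int\tilde f_\varepsilon\to\infty$ in probability. For the double exponential kernel, $\Psi(\mu)\sim(2\alpha)^{-1}e^{\beta-1/(\alpha\mu)}$. At the critical value $d=1/\alpha$ we therefore obtain

$$\int\tilde f_\varepsilon\ \longrightarrow\ 1+\frac{e^{(1-\alpha)/\alpha}}{2-\alpha}\qquad\text{in mean.}$$

**5. The Cauchy Kernel without Unimodality:** A peak of small mass does not cancel itself under the Cauchy kernel. The rule can nevertheless be stopped at the wrong time by a faint background which increases away from the peak.

**Theorem 5.1:** Let $K$ be the Cauchy kernel and let $0<\nu<2/(2+\alpha)$. There is a compactly supported density with $\int f\log^\nu(e+f)<\infty$ for which $\limsup_{\varepsilon\to0}E\int\tilde f_\varepsilon=\infty$.

**Proof:** Put $\lambda=3+2\beta$, so that $1-1/\lambda=2/(2+\alpha)$. Choose $\nu'$ and $0<\eta<1$ with

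$$\nu<\nu'<1-(1+2\eta)/\lambda.$$

For small $\varepsilon$, with $a$ as in section 2, now set

$$s=\log(1/a),\qquad\mu=s^{-\nu'},\qquad S=\mu^{-\lambda/2}s^{1+\eta},\qquad u_*=s^{(1+2\eta)/\lambda},$$

$$\varphi_\varepsilon(z)=\frac\mu{a^3}1\{a^3\le z\le2a^3\}+\frac{|z|^{2\beta}}{Sa^{1+2\beta}}1\{2a^3<|z|\le a\}.$$

Then $\varphi_\varepsilon\le a^{-3}$ and $\int\varphi_\varepsilon\le2\mu$.

Take $\varepsilon_1$ small, and let $\varepsilon_j$ decrease so fast that $s_j\ge a_{j-1}^{-3}$. Let $f$ be $\sum_j\varphi_{\varepsilon_j}$, with the remaining mass spread uniformly over $[1,2]$. The summands have disjoint supports, so

$$\int f\log^\nu(e+f)\le C+C\sum_js_j^{\nu-\nu'}<\infty.$$

Fix $\varepsilon=\varepsilon_j$ with $j$ large. The mass of $f$ in $[-2a^3,2a^3]$ is $\asymp\mu$. The density vanishes for $a<|z|<1/s$, and is at most $s$ for $|z|\ge1/s$. We claim that, uniformly for $a^2\le x\le a^{3/2}$,

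$$P[\,1\le x/h_{N(x)}\le2u_*\,]\to1. \tag{5.1}$$

By (2.4) and Lemma 2.2, we may discard stops before some $n_0\to\infty$ and suppose all later pairs $(n,x)$ regular.

First let $h\ge s^{-4}$. An observation with $|X_n|\le a$ has $k(|x-X_n|/h)\ge1/2$, while $\ell_n(x)+\delta_n=o(1)$. It therefore causes no stop. For any other observation, $|x-X_n|/h$ lies in $[1/(2s),3s^4]$, where $|k'|\ge cs^{-12}$. Hence $\pi_n(x)\le Cs^{13}\delta_n$, and the sum over these times is $O(\varepsilon s^C)=o(1)$.

Next let $h<s^{-4}$ and $u\le2u_*$. The mass in $[-2a^3,2a^3]$ contributes $\asymp\mu(1+u)^{-2}$ to $L_n(x)$. The rest contributes $O(1/S+h^2s^2)=o(\mu/u_*^2)$. Both $h$ and $\delta_n\le a(2u_*)^\beta$ are also $o(\mu/u_*^2)$. Thus $\ell_n(x)\asymp\mu(1+u)^{-2}$ and $\delta_n=o(\ell_n(x))$.

Put $v=(1+u)\mu^{-1/2}$. By the remark following (2.5), the stopping values $z$ of $X_n$ form two intervals of length $\asymp h\delta_nv^3$. On these intervals $|z|\asymp hv$, which lies well inside $(2a^3,1/s)$. Consequently,

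$$\pi_n(x)\le C\,h\delta_nv^3\,\frac{(hv)^{2\beta}}{Sa^{1+2\beta}}=\frac{C(1+u)^\lambda}{n\,s^{1+\eta}}. \tag{5.2}$$

When $u\ge1$ the intervals lie in $|z|\le a$, so the reverse inequality also holds, with $c$ in place of $C$.

The sum of (5.2) over $u<1$ is $O(s^{-\eta})$. The sum of $\pi_n(x)$ over $u_*\le u\le2u_*$ is at least $cs^\eta$. With (2.3), this proves (5.1).

On the event in (5.1), $\bar f_{N(x)}(x)\ge c\mu/(xu_*)$. Integration over $[a^2,a^{3/2}]$ gives

$$E\int\bar f_{N(x)}(x)\,dx\ge\frac{c\mu s}{u_*}=c\,s^{1-\nu'-(1+2\eta)/\lambda}\to\infty .$$

Lemma 2.3 transfers this conclusion to $\tilde f_\varepsilon$. □

**6. Concluding Remarks:** In these examples the estimate is consistent in probability at almost every point. The excess mass escapes into a shrinking neighborhood of the pole, so dividing the estimate by its integral does not restore $L_1$ consistency.

The poles required are very sharp, and no compactly supported density with $\int f\log^+f<\infty$ is affected. Sharpness alone, however, does not decide the matter. A unimodal density with $m(t)=\rho/\log\log(1/t)$ near $0$ satisfies condition iii of Theorem 4.4 for every $\rho>0$. The staircase density of Corollary 4.5, with the same $\rho$, fails it once $\rho>1/(\alpha p)$.

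We have not treated unbounded support or sampling in blocks of more than one observation. An exact criterion without unimodality also remains open, as does the question whether the exponent $2/(2+\alpha)$ in Theorem 5.1 is best possible.
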